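# Optimality from Timing Alone in Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selfish players in a congestion game settle near a Nash equilibrium, which can be much worse than the social optimum. Shah and Shin showed that logit players reach equilibrium faster if their revision rates depend on the current congestion. We determine how much such rates can achieve.

First, with three or more strategies, timing alone can select essentially any outcome that is a function of payoff differences. In particular, a single memoryless, payoff-independent rule for the rates brings logit players within $\varepsilon$ of the social optimum in every symmetric congestion game with an outside option and given bounds on its delays and their slopes. It uses no tolls and knows neither the network nor the delay functions. Second, with $n$ players and rationality parameter $\beta$, the optimal convergence time at fixed accuracy is $\Theta(\max\{1,n/\beta^2\})$. Third, we prove a two-sided *uncertainty principle*. If players join and leave at rate $1/\Lambda$ and $1\ll\beta\ll n$, the best achievable error is $\Theta(1/(\beta\Lambda))$. Both lower bounds hold even for schedulers with unlimited memory.

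**Categories and Subject Descriptors:** C.4 [Performance of Systems]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Logit-response, Revision rates, Price of anarchy

## 1. INTRODUCTION

The price of anarchy measures what a network loses when its users route selfishly [17]. The classical remedy is a toll, which changes the users' incentives. It requires payments, and it requires a planner who knows the delays or can learn them.

A model of learning has a second ingredient besides incentives: it must say *when* a player reconsiders her choice. Timing is often easy to influence, for example through re-routing timers. It is usually treated as affecting the speed of learning, or the choice among equilibria.

In this paper we fix the choice rule to be the logit-response. A player's revision rate may depend only on her strategy and on the current strategy fractions. We ask which outcomes such rates can bring about, how quickly, and under how much turnover.

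### 1.1 Related Work

The logit-response is due to Blume [5]. Our starting point is the work of Shah and Shin [19], where a player revises at a rate inversely proportional to the popularity of her strategy. For $\beta$ of order $\varepsilon^{-1}\log\varepsilon^{-1}$, the expected potential comes within $\varepsilon$ of its maximum in time $O(e^{3\beta}n\log\log n)$. It stays there if arrivals and departures are separated by a time $\Lambda$ of order $\varepsilon^{-2}e^{4\beta}$. They interpreted this sufficient condition as an uncertainty principle.

Borowski and Marden [6] extended these bounds to several populations, and Maddux, Ouhamma and Kamgarpour [14] treated general potential games. Waiting times independent of $n$ are known for special classes, such as coordination games [12, 8]. In these works the target is an equilibrium. Lykouris, Syrgkanis and Tardos [13] showed that price-of-anarchy bounds can survive high turnover.

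Long-run predictions are known to depend on modeling details. Bergin and Lipman [3] showed that mutation rates tailored to a given game can select any invariant distribution of the unperturbed process. Alós-Ferrer and Netzer [1] showed that logit predictions depend on the revision process. Kara and Martins [10] studied stability of equilibria under strategy-dependent revision rates.

The social optimum can be reached by tolls [18], and target flows can be enforced by adaptive tolls when delays are unknown [4]. Welfare can also be maximized by replacing the choice rule with one that has internal states [15]. Kleinberg et al. [11] gave a game in which cycling outperforms every equilibrium. We know of no earlier result that obtains optimality from payoff-independent timing.

Two ideas in our proof come from elsewhere. Chaining Lyapunov "funnels" is a technique of Burridge, Rizzi and Koditschek [7]. Encoding a computation in the state of a game dynamic appears in [2]. There the game is designed, whereas here it is arbitrary and unknown.

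### 1.2 Our Contributions

Our main result is that revision clocks are universal (Theorem 2). Given any assignment of target states to games, one clock rule reaches the target in all the games, up to a small error in payoff differences. The target may be the social optimum, the global maximizer of a potential, or a Nash equilibrium of a game with no potential (Corollary 3).

For a designer, this says that timing can remove the price of anarchy. For a modeler, it says that the critique of [3] applies to the logit-response even when the revision rates are chosen without knowing the game.

We then show that the result survives adversarial turnover (Theorem 4), and we prove matching lower bounds (Theorem 5). The tolerable turnover rate is proportional to $\beta$, whereas the bound in [19] decays exponentially in $\beta$. The convergence time is independent of $n$ exactly when $\beta=\Omega(\sqrt n)$.

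The rule has no memory, but the population state serves as one. The clocks lead the population on a tour of the simplex. At each stop the players' own choices deflect it to one side, so its position comes to record the game. The clocks then slow down near the corresponding target.

There are limitations. The rule is engineered, and we do not offer it as a description of behavior. The constant $K$ below is very large, and we do not estimate it. We assume Lipschitz payoffs, while [19] assumes only a Lipschitz potential. Under turnover, our guarantee is an average over time windows.

**Organization.** Section 2 gives the model, and Section 3 states the results. Section 4 constructs the clock rule. Sections 5 and 6 prove the upper and lower bounds.

## 2. SETUP

### 2.1 Symmetric Games

There are $s$ strategies, with $s$ fixed. The state is the vector $x$ of strategy fractions, which lies in $\Psi=\{x\in\mathbb R_+^s:\sum_i x_i=1\}$. We write $e_i$ for the unit vectors and $\|\cdot\|$ for the $\ell_1$ norm.

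**DEFINITION 1 (GAME).** *A game is a map $F:\Psi\to[0,1]^s$, where $F_i(x)$ is the payoff of strategy $i$. It is $\lambda$-Lipschitz if every $F_i$ is. Its welfare is $W_F(x)=\sum_i x_iF_i(x)$. It is a potential game if some $C^1$ function $P_F$ has derivative $F_i-F_j$ in direction $e_i-e_j$, for all $i,j$.*

Choices respond only to payoff differences, so we compare games by

$$\operatorname{dist}(F,F')=\max_{x,i,j}\big|(F_i-F_j)(x)-(F'_i-F'_j)(x)\big|. \tag{1}$$

**EXAMPLE 1 (CONGESTION GAME).** *Each strategy is a set of resources. The delay of a resource is a function of the fraction of players using it, and $F_i$ is one minus the normalized total delay of strategy $i$. This is a potential game, and $1-W_F$ is the average delay. The game has an* outside option *if $F_s$ is constant, as when travelers may stay home or take a train. It has* parallel links *if each $F_i$ depends only on $x_i$.*

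### 2.2 Learning Mechanism: Logit-Response with Clocks

For $n$ players and rationality parameter $\beta$, put $b=\beta/n$ and

$$L_j(x)=\frac{e^{bF_j(x)}}{\sum_l e^{bF_l(x)}}. \tag{2}$$

The players are *$\zeta$-logit* if a revising player, given the past and her current strategy, picks each $j$ with probability within $\zeta b$ of $L_j(x)$.

This is the scale of $\beta$ used in [19]. There a player moves from $i$ to $j$ with probability proportional to $\exp(\beta P_F(x+(e_j-e_i)/n))$, which is $\zeta$-logit with $\zeta=O(\lambda/n)$.

**DEFINITION 2 (CLOCK RULE).** *A clock rule is a map $r:\Psi\to\mathbb R_+^s$ with $\sum_i r_i(x)\le1$, and with $r_i(x)>0$ exactly when $x_i>0$. In state $x$, each player using $i$ revises at rate $r_i(x)/x_i$.*

Thus there is at most one revision per player per unit time on average. The standard logit-response is $r_i=x_i$. The rule of [19] is $r_i=1/s$ for $x_i>0$. Both are *local*, meaning that $r_i$ depends only on $x_i$. Local rules cannot reach the social optimum, as we now show.

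**LEMMA 1.** *Consider parallel links, and let each player apply the logit rule to the payoffs she would receive after moving. Under a local rule, the stationary distribution is*
$$\pi(x)\propto\prod_{i}\prod_{k=1}^{nx_i}\frac{e^{bF_i(k/n)}}{r_i(k/n)}.$$

PROOF. Fix the counts $(k_l)$ of the other $n-1$ players. The probability flow from $i$ to $j$ is proportional to $\exp\big(bF_i(\frac{k_i+1}{n})+bF_j(\frac{k_j+1}{n})\big)$. This is symmetric in $i$ and $j$. □

**EXAMPLE 2.** *Let $F_1=1-\frac34x_1$ and $F'_1=\frac14$, with all other payoffs zero. The welfare losses are $\frac34(x_1-\frac23)^2$ and $\frac14(1-x_1)$. By Lemma 1, $\pi/\pi'$ is nondecreasing in $x_1$, so $\mathbb E_\pi x_1\ge\mathbb E_{\pi'}x_1$. If the expected loss in $F'$ is at most $1/32$, both means are at least $7/8$. The expected loss in $F$ is then at least $\frac34(\frac5{24})^2>1/32$.*

So every local rule loses more than $1/32$ in one of these games, whatever $n$ and $\beta$ are. When $s=2$, every clock rule is local. We therefore assume $s\ge3$.

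## 3. MAIN RESULTS

Fix $s\ge3$ and $B,\lambda\ge1$, and put $C=256\,se^{2B}$. We consider $\beta\le Bn$, so that $b\le B$.

### 3.1 Universal Clock Rules

Let $\mathcal G$ be any set of $\lambda$-Lipschitz games and $\Theta:\mathcal G\to\Psi$ any map. For $\delta,\varepsilon\in(0,1)$, define the target set of $F$ by

$$\mathcal X(F)=\{x:\ \|x-\Theta(F')\|\le\varepsilon\text{ for some }F'\in\mathcal G\text{ with }\operatorname{dist}(F,F')\le\delta\}. \tag{3}$$

**THEOREM 2.** *There is $K=K(s,B,\lambda,\delta,\varepsilon)$ such that, whenever $K\le\beta\le Bn$, some clock rule has the following property. For every $F\in\mathcal G$, every population of $n$ players who are $(\delta/C)$-logit, and every initial state,*
$$\Pr[x(t)\in\mathcal X(F)]\ge1-\varepsilon\qquad\text{for all }t\ge K\max\{1,n/\beta^2\}.$$

The rule depends on $\mathcal G$, $\Theta$ and the numerical parameters, but not on $F$. We apply it to four goals.

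| Goal | Class of $\lambda$-Lipschitz games | Loss at $x$ |
|---|---|---|
| (a) | games with an outside option | $\max W_F-W_F(x)$ |
| (b) | parallel links | $\max W_F-W_F(x)$ |
| (c) | potential games | $\max P_F-P_F(x)$ |
| (d) | all games | $\max_iF_i(x)-W_F(x)$ |

**COROLLARY 3.** *For each goal there is $K=K(s,B,\lambda,\varepsilon)$ such that the following holds when $K\le\beta\le Bn$ and the players are $\varepsilon/(8C)$-logit. A single clock rule has expected loss at most $\varepsilon$ in every game of the class, at every time $t\ge K\max\{1,n/\beta^2\}$.*

PROOF. Let $\Theta(F)$ be a point of zero loss. In (d) this is a Nash equilibrium. We claim that if $\operatorname{dist}(F,F')\le\delta$, then $\Theta(F')$ has loss at most $4\delta$ in $F$. Put $E=F-F'$.

In (a), $E_s$ is constant, and $W_F-W_{F'}$ is within $\delta$ of that constant.

In (b), take $i\ne j$ and put the mass $1-x_i$ on a third link. This gives $|E_i(x_i)-E_j(0)|\le\delta$. Hence every $E_i$, and so also $W_F-W_{F'}$, is within $2\delta$ of $E_1(0)$.

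In (c), integration along segments shows that $P_F-P_{F'}$ varies by at most $\delta$.

In (d), the loss equals $\max_i\sum_jx_j(F_i-F_j)$, so it changes by at most $\delta$. This proves the claim.

Each loss is at most 1 and is $(2\lambda+1)$-Lipschitz. Apply Theorem 2 with $\delta=\varepsilon/8$ and with $\varepsilon/(4\lambda+4)$ in place of $\varepsilon$. □

Two remarks are useful here. First, the rule needs only an estimate of $\beta$. Players with parameter $\beta'\le\beta$ in $F$ behave like players with parameter $\beta$ in $(\beta'/\beta)F$, so their loss is at most $\varepsilon\beta/\beta'$.

Second, some restriction such as (a) or (b) is needed for welfare. The congestion games $(1-x_1,0,0)$ and $(1,x_1,x_1)$ are at distance zero, so logit players behave identically in them. Their optima are at $x_1=1/2$ and $x_1=1$. No timing scheme can separate games at distance zero, and Theorem 2 says that this is essentially the only obstruction.

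### 3.2 Robustness and the Uncertainty Principle

Now let the number of players $n(t)$ vary in $[n,2n]$, with $b=\beta/n$ held fixed. A *turnover event* is an arrival, a departure, or the replacement of a player by a newcomer.

**DEFINITION 3 (SLOW TURNOVER).** *Turnover is $\Lambda$-slow if its events form two streams. Events of the first are at least $\Lambda$ apart. Events of the second occur at some of the points of an independent Poisson process of rate $1/\Lambda$. Subject to this, an adversary who knows the game, the rule and the past chooses the times, who leaves, and what newcomers play.*

**THEOREM 4.** *In the setting of Theorem 2, with $K$ large enough, some clock rule has the following property. For every $F\in\mathcal G$ and all $\Lambda$-slow turnover with*
$$\Lambda\ge\max\Big\{\frac{C}{\delta\beta},\ \frac Kn\Big\}, \tag{4}$$
*and for every time window of length at least $K\max\{1,n/\beta^2\}$, the expected fraction of the window spent in $\mathcal X(F)$ is at least $1-\varepsilon$.*

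As in Corollary 3, each of the four goals is then met with average loss $\varepsilon$ once $\Lambda\ge\max\{8C/(\varepsilon\beta),K/n\}$.

For the converse, let a *scheduler* choose the rates $r(t)$, with $\sum_ir_i(t)\le1$, as any randomized function of the past trajectory of the strategy counts.

**THEOREM 5.** *Let $n$ players choose exactly by (2), and let $\varepsilon<1/4$. Suppose a scheduler has expected loss at most $\varepsilon$ for one of the four goals, either at time $T$ or averaged over $[0,T]$. Suppose this holds for every game of the class, every initial state and all $\Lambda$-slow turnover. Then*
$$\varepsilon\,\beta\,\Lambda\ge1\qquad\text{and}\qquad T\ge\max\Big\{\frac12,\ \frac{n}{16\varepsilon^2\beta^2}\Big\}. \tag{5}$$
*The bound on $T$ holds even if there is no turnover.*

Thus, for $K\le\beta\le n/K$, the condition $\varepsilon\beta\Lambda\ge1$ is necessary and $\varepsilon\beta\Lambda\ge8C$ is sufficient. Here we may take $B=1$, so the gap is a factor depending only on $s$. Theorem 4 allows the spaced arrivals and departures of [19]. The lower bound uses randomly timed replacements.

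## 4. PRELIMINARIES

### 4.1 Steering and Measuring

Put $c_1=e^{-B}/(4s)$, $h=1-e^{-b}$, $\zeta=\delta/C$ and $\delta_1=1/\lceil3/(c_1\delta)\rceil$. Then $e^{-B}b\le h\le b$. The choice of $C$ and (4) give

$$\zeta B\le c_1,\qquad \frac4{n\Lambda}\le4\zeta b\le\frac{h\delta_1}4. \tag{6}$$

Without turnover we take $\Lambda=\infty$.

Since $L_j\ge e^{-b}/s\ge4c_1$, the function $D_{ij}=(L_i-L_j)/h$ takes values in $[-1,1]$. Differentiating (2) in $F$ shows that it is $e^B\lambda$-Lipschitz.

Let $v(t)$ be the drift of $x(t)$ due to revisions. If $r(x)$ equals a probability vector $q$, then $v=p-q$, where $p$ is the law of the next choice. This holds whatever $n(t)$ is. Multiplying $r$ by a scalar multiplies $v$ by the same scalar.

We use two kinds of probability vector. The *steering vector* is
$$q^{[i]}=(1-c_1)e_i+c_1x.$$
For $\kappa\in[b/B,1]$ and $\tau\in[-1,1]$, the *measuring vector* $q^{[i,j,\tau]}$ is defined by
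$$q_l=e^{-B\kappa}(1-\kappa/2)/s\quad(l\ne i,j),\qquad q_i-q_j=h\tau,\qquad \textstyle\sum_lq_l=1.$$
Its entries are positive because $\sum_{l\ne i,j}q_l<e^{-b}=1-h$.

**LEMMA 6.** *There is $C_1=C_1(s,B)\ge2$ such that the following hold.*

*(a) If $f\in\mathbb R^s$ is largest at coordinate $i$, then $f\cdot(p-q^{[i]})\le-c_1(\max f-\min f)$.*

*(b) For $v=p-q^{[i,j,\tau]}$,*
$$\|v\|\le C_1\kappa,\qquad v_i+v_j\le-c_1\kappa,\qquad |v_i-v_j-h(D_{ij}(x)-\tau)|\le h\delta_1/4.$$

PROOF. (a) Every $p_l$ is at least $2c_1$, so $f\cdot p\le\max f-2c_1(\max f-\min f)$. Also $f\cdot q^{[i]}\ge\max f-c_1(\max f-\min f)$.

(b) Since $b\le B\kappa$, all entries of $p$ and $q$ are $1/s+O(\kappa)$. For $l\ne i,j$ we have $p_l-q_l\ge2c_1\kappa-\zeta b\ge c_1\kappa$, and such an $l$ exists because $s\ge3$. The last bound follows from (6). □

Fix a finite $\delta/(8\lambda)$-net of $\Psi$ consisting of interior points. A *test* is a tuple $(\xi,i,j,\tau)$, where $\xi$ is in the net and $\tau\in\delta_1\mathbb Z\cap[-1,1]$. Each pair $\{i,j\}$ is used in one order, specified in Section 4.2. Number the tests $1,\dots,m$.

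The answer $+$ is *wrong* for $F$ if $D_{ij}(\xi)<\tau-\delta_1$. The answer $-$ is wrong if $D_{ij}(\xi)>\tau+\delta_1$. A string $\omega\in\{\pm\}^m$ is *valid* for $F$ if none of its answers is wrong.

**LEMMA 7.** *If one string is valid for both $F$ and $F'$, then $\operatorname{dist}(F,F')\le\delta$.*

PROOF. At a net point, $|D_{ij}-D'_{ij}|\le3\delta_1$. Otherwise some threshold would make each answer wrong for one of the two games. Since $L-L'$ sums to zero, $|L_l-L'_l|\le3\delta_1h$ for all $l$.

Now $F_i-F_j=b^{-1}\log(L_i/L_j)$. So at net points the payoff differences agree within $6\delta_1/(4c_1)\le\delta/2$. The Lipschitz condition adds at most $\delta/2$ elsewhere. □

For each $\omega\in\{\pm\}^m$, choose a game $F_\omega\in\mathcal G$ for which $\omega$ is valid. Round $\Theta(F_\omega)$ to a point $x_\omega$ of a fixed finite $\varepsilon/2$-net of interior points. If there is no such game, choose $x_\omega$ in the net arbitrarily.

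By Lemma 7, *if $\omega$ is valid for $F\in\mathcal G$, every state within $\varepsilon/2$ of $x_\omega$ lies in $\mathcal X(F)$.* There are only finitely many possible maps $\omega\mapsto x_\omega$. Hence all constants below can be taken independent of $\mathcal G,\Theta,n$ and $\beta$.

### 4.2 Funnels

A *funnel* is a $C^2$ function $V$ whose *body* $\{V\le0\}$ is compact and contains exactly one critical point of $V$. This point is the *sink*, and we require $V<0$ there.

We first draw funnels in $\mathbb R^d$, where $d=s-1\ge2$. The coordinates are $(\theta,w)$, with $w=(y,z)$ and $z\in\mathbb R^{d-2}$, and $|\cdot|$ is the Euclidean norm. Put
$$a=c_1/(10C_1)<0.01,\qquad R=1+4C_1/c_1.$$

**Sensors.** A sensor is a translate of
$$U(\theta,w)=-\theta+(|w|-R)_+^3+(\theta-3)_+^3\,(1+|w-w_0|^2),\qquad w_0=(1,0).$$
Its body lies in $[0,5]\times\{|w|\le R+2\}$. A critical point must have $\theta>3$, and strict convexity in $w$ then forces $w=w_0$. So $U$ is a funnel with sink $(3+3^{-1/2},w_0)$.

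On the *box* $\{0\le\theta<3,\ |w|<R\}$ we have $U=-\theta$. We call the origin the *mouth*, and we define two *exits*
$$\Pi_\pm=\{3\le\theta\le4,\ \pm y\ge a,\ |w|\le R\}.$$
The sink lies in $\Pi_+$.

**Wires.** Let $Q$ be compact and convex, let $\eta>0$, and let $o$ be within $\eta/2$ of $Q$. Choose a polytope inside the $2\eta$-neighborhood of $Q$ whose interior contains the closed $\eta$-neighborhood. Write it as $\{X:\chi_l(X-o)\le1\text{ for all }l\}$, with linear forms $\chi_l$.

For a large exponent $N$, the function $\sum_l(\chi_l(X-o))_+^N-1$ is negative on the $\eta$-neighborhood of $Q$, and its body lies in the polytope. By homogeneity, $o$ is its only critical point. We call this funnel a wire around $Q$.

**The drawing.** Put $H=R+3$ and $M=2^{m+2}H$. For a sign string $\omega$ of length $k\le m+1$, let
$$o_\omega=\Big(10k,\ H\sum_{l\le k}\omega_l2^{m+1-l},\ 0\Big).$$
For each $\omega$ of length at most $m$, place a sensor with mouth $o_\omega$. Its two *successors* are wires around the convex hulls of $(o_\omega+\Pi_\pm)\cup\{o_{\omega\pm}\}$, with endpoints $o_{\omega\pm}$.

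Add four return wires around the consecutive segments of the following path in the plane $z=0$:
$$(10m+10,-M)\to(10m+10,M)\to(-10,M)\to(-10,0)\to(0,0).$$
The successor of a wire is the sensor, or the next return wire, at its endpoint. The sink of a wire is its endpoint, moved by $\eta/2$ in direction $\theta$ if the successor is a sensor. Thus *at every sink, some successor's function is negative.*

The result is a binary tree whose last wires lead back to the root. Every directed cycle passes through the root sensor, and the underlying graph has no triangles.

Call the set $Q$ of a wire, or the body of a sensor, its *core*. A sensor at depth $k$ and the cores of its two wires lie in $10k\le\theta\le10k+10$, within $y$-distance $2^{m-k}H$ of its mouth. Different mouths at that depth are at least four times as far apart. It follows that two cores meet only when one funnel succeeds the other. Moreover, the core of a wire meets a succeeding sensor only at its mouth.

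Choose $\eta<a/3$ so small that:

- the closed $3\eta$-neighborhoods of disjoint cores are disjoint;
- the closed $3\eta$-neighborhood of a wire's core meets the body of a succeeding sensor only within distance $a$ of its mouth.

**Placement in the simplex.** A sensor at depth $k<m$ is a *testing sensor* and is assigned test $k+1$. A sensor at depth $m$ is a *parking sensor* and is assigned any pair $\{i,j\}$. For each sensor, define affine coordinates on $\Psi$ by

$$\ell\theta=-(x_i+x_j)+\text{const},\qquad \ell y=x_i-x_j+\text{const},\qquad \ell z=(x_l+\text{const})_l . \tag{7}$$

Here $\ell>0$ is a small scale, and $l$ runs over a fixed list of $s-3$ of the other strategies. Exchanging $i$ and $j$ reverses the orientation. We order each pair so that the orientation is positive.

Let $E$ be a smooth convex body slightly larger than $[-1,6]\times\{|w|\le H\}$. The sets $o_\omega+E$ are disjoint, and (7) embeds each of them in the plane of $\Psi$. Choose the constants in (7), and then $\ell$, so that the images are disjoint, lie in the interior of $\Psi$, and satisfy the following:

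- the image for a testing sensor is within $\delta_1/(4e^B\lambda)$ of its test point $\xi$;
- the image for the parking sensor $\omega$ is within $\varepsilon/2$ of $x_\omega$.

These embeddings extend to a diffeomorphism from $\mathbb R^d$ onto the interior of $\Psi$. To see this, we use the disc theorem [16; 9, Chapter 8]: *two orientation-preserving smooth embeddings of a closed $d$-disc in a connected oriented $d$-manifold without boundary differ by a compactly supported diffeomorphism.* Start from any orientation-preserving diffeomorphism and move the discs into place one at a time. At each step, work in the complement of the discs already placed, which is connected because $d\ge2$.

Transport the drawing by this diffeomorphism. Denote the funnels by $V_1,\dots,V_J$, their bodies by $S_k$, and the images of the closed $3\eta$-neighborhoods by $N_k$. Modify $V_k$ outside $N_k$ so that it is $C^2$ on all of $\Psi$ and positive off $S_k$.

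The set $N_k$ contains $S_k$ in its interior. It meets no other bodies except those of the predecessors and successors of $k$, and these are pairwise disjoint.

### 4.3 The Clock Rule

Take $\gamma\in(0,1/3)$ so small that at every sink some successor has $V<-3\gamma$, and on every exit the corresponding wire has $V<-3\gamma$. We will decrease $\gamma$ further below. Define
$$\varphi(X)=\begin{cases}X,&X\ge-\gamma,\\ -\gamma+\gamma\tanh(1+X/\gamma),&X<-\gamma.\end{cases}$$
This function is $C^2$, with $\varphi'>0$, $\varphi(X)\ge X$ and $\varphi>-2\gamma$. Also $\varphi'>1/15$ on $[-3\gamma,\infty)$.

Fix any sink $o$ and define the *default* function
$$V_0(x)=\gamma(|x-o|^2-3)/6\in[-\gamma/2,\,-\gamma/6].$$
At each state one index is *active*:

- If $V_0<V_k$ for all $k\ge1$, then $0$ is active.
- Otherwise $x$ lies in one or two bodies. If it lies in one, that funnel is active.
- If it lies in $S_k$ and $S_{k'}$, where $k'$ succeeds $k$, then $k'$ is active when $V_{k'}\le\varphi(V_k)$, and $k$ is active otherwise.

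Let $\kappa=\min\{1,\beta^2/(K_1n)\}$ and $\sigma\in(0,\kappa]$, where $K_1\le K$ and $\sigma$ are chosen later. Then $\kappa\ge b/B$.

When $k$ is active, we set $r(x)=q^{[l]}$, where $l$ is a largest coordinate of $\nabla V_k(x)$. Gradients on $\Psi$ are defined up to a multiple of $(1,\dots,1)$, which does not matter here. The only exception is the box of an active sensor, which has three layers:

| Layer | $r(x)$ | Purpose |
|---|---|---|
| $0\le\theta<1$ | $q^{[i]}$ if $y\ge0$, else $q^{[j]}$ | bring $y$ to zero |
| $1\le\theta<2$, testing | $q^{[i,j,\tau]}$ | let payoffs move $y$ |
| $1\le\theta<2$, parking | $\sigma q^{[i]}$ | wait |
| $2\le\theta<3$ | $q^{[j]}$ if $y\ge0$, else $q^{[i]}$ | amplify the sign of $y$ |

This is a clock rule. The bodies lie in the interior of $\Psi$, and the default steers with a strategy $l$ for which $x_l>o_l>0$.

Define the *speed* $\nu(x)$ to be $\kappa$ in the middle layer of a testing sensor, $\sigma$ in that of a parking sensor, and 1 elsewhere. Each funnel is inactive in a neighborhood of its sink, and this neighborhood can be kept fixed as $\gamma$ decreases. In a box, $\nabla V_k=(e_i+e_j)/\ell$. So Lemma 6 and compactness give a constant $g>0$, *independent of $\gamma$*, such that

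$$\|v\|\le C_1\nu,\qquad \nabla V_k\cdot v\le-g\nu\quad\text{when }k\ge1\text{ is active}. \tag{8}$$

The default is inactive near $o$, so it satisfies (8) with some $g_0=g_0(\gamma)>0$ in place of $g$.

## 5. PROOF OF THEOREMS 2 AND 4

We state three lemmas, deduce the theorems, and then prove the lemmas. With the geometry fixed, the constants are chosen in this order: $\gamma$; then $u$ and $C_2$; then $\sigma/\kappa$ and $K_2$; then $K_1$; and finally $K$.

Let $\mathcal F$ be the finite family of all minima of functions from the list $V_0,V_k,\varphi(V_k)$. For $f\in\mathcal F$, let $\nabla f(x)$ be the gradient of a minimizing term. We take a term belonging to the active index whenever one is minimizing.

**LEMMA 8.** *Fix $u,K_2>0$. Let $K_1$, and then $K$, be large enough. In any window of length at most $K_2/\kappa$, the following* good event *has probability at least $1-\varepsilon/2$. No jump of $x$ exceeds $\min\{u,uh/\kappa\}$, and for all $t'\le t''$ in the window and all $f\in\mathcal F$,*

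$$f(x(t''))-f(x(t'))\le\int_{t'}^{t''}\nabla f\cdot v\,dt+u, \tag{9}$$

$$\Big\|x(t'')-x(t')-\int_{t'}^{t''}v\,dt\Big\|\le\min\Big\{u,\ \frac{h\delta_1}4(t''-t')+\frac{uh}\kappa\Big\}. \tag{10}$$

The other two lemmas are deterministic statements on the good event, for small enough $\gamma$ and then small enough $u\le\gamma/10$.

The *effort* spent during a set of times is the integral of $\nu(x(t))$ over that set. Funnel $k$ *holds* $x$ if $V_k(x)\le-3\gamma$. If $k$ holds $x(t_1)$, the *handoff* from $k$ is the interval $[t_1,t_2]$, where $t_2\ge t_1$ is the first time at which a successor of $k$ holds the state. If there is no such time in the window, the handoff is *unfinished* and $t_2$ is the end of the window.

**LEMMA 9.** *There is $C_2\ge1$, depending only on the geometry and $\gamma$, such that:*

*(a) The effort spent before some funnel first holds the state is at most $C_2$.*

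*(b) A handoff from $k$ takes effort at most $C_2$. Throughout it, the state lies in $N_k$, and only $k$ and its successors are active. The effort spent while a successor is active is at most $4\gamma/g$.*

**LEMMA 10.** *Suppose that a handoff to a sensor is followed by a finished handoff from that sensor.*

*(a) The state crosses the box from $\theta\le a$ to $\theta\ge2.9$. It spends effort at least $\ell/(4C_1)$ in the middle layer.*

*(b) For a testing sensor, the sign of the wire that receives the state is not a wrong answer to its test.*

**Completing the proof of Theorem 4.** On the good event, follow the successive handoffs. A *round* starts whenever the root sensor receives the state from its predecessor. By Lemma 9, the *initial phase* before the first round takes effort at most $(J+1)C_2\le2JC_2$. Each round takes effort at most $JC_2$. Since $\nu\ge\sigma$, the initial phase and the last, incomplete round together last at most $3JC_2/\sigma$.

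A complete round passes through exactly one parking sensor $\omega$, and $\omega$ is valid for $F$ by Lemma 10(b). The middle layer of this sensor therefore lies in $\mathcal X(F)$. By Lemma 10(a), the round spends time at least $\ell/(4C_1\sigma)$ there.

A middle layer meets $N_k$ only for its own sensor $k$. So $\nu\ge\kappa$ during the rest of the round, which lasts at most $JC_2/\kappa$. Choose
$$\sigma=\kappa\min\Big\{1,\frac{\varepsilon\ell}{16JC_1C_2}\Big\},\qquad T_0=\frac{12JC_2}{\varepsilon\sigma},\qquad K_2=2\kappa T_0.$$
Note that $K_2$ does not depend on $\kappa$.

Consider a window with length in $[T_0,2T_0]$. On the good event, the fraction spent outside $\mathcal X(F)$ is at most $\varepsilon/4+\varepsilon/4$. Its expectation is therefore at most $\varepsilon$. Longer windows split into windows of this kind. Finally, $T_0\le K\max\{1,n/\beta^2\}$ once $K\ge K_1K_2$. □

**Completing the proof of Theorem 2.** To obtain a guarantee at each fixed time, we make the waiting time random. In each parking box, let the *gate* be the level of $x_i+x_j\in\frac1n\mathbb Z$ nearest to $\theta=1.5$. Change the rule in the middle layer to $(\sigma/n)q^{[i]}$ on the gate and $q^{[i]}$ off it. The speeds there are now $\sigma/n$ and 1.

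Then (8) still holds, and the proofs of Lemmas 8–10 apply unchanged. At a gate, revisions occur at total rate $\sigma$. Off the gates, $\nu\ge\kappa$. Put
$$T_1=\frac{4JC_2}\kappa,\qquad \sigma=\frac{\varepsilon}{4T_1},\qquad C_3=\sum_{l\ge0}e^{-c_1^2l/8},\qquad T=T_1+\frac{4C_3}{\varepsilon\sigma}.$$
Apply Lemma 8 to the window $[t-T,t]$, with $K_2=\kappa T$.

Since $x_i+x_j$ moves in steps of $1/n$, every complete round visits a gate. An interval of effort $4JC_2$ contains a complete round. So on the good event, the state is at a gate at some time in $[t-T_1,t]$. The probability that a revision occurs at a gate during this interval is at most $\sigma T_1=\varepsilon/4$. If none occurs, $x(t)$ is at a gate. If moreover the initial phase is over, that gate belongs to a valid string, and $x(t)\in\mathcal X(F)$.

It remains to bound the length of the initial phase. It spends time at most $T_1$ off the gates. A gate state is held by its own sensor and by no other funnel. So the initial phase visits gates only during the handoff from a single parking sensor $k$.

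Fix a small neighborhood $\mathcal N$ of the slab $\{1.4\le\theta\le1.6,\ |w|\le R\}$ of this sensor, independent of $\gamma$. By continuity of $\nabla V_k$, the rule steers with $i$ or $j$ throughout $\mathcal N$. There each revision changes the integer $n(x_i+x_j)$ by at most 1, with conditional mean at most $-c_1$. Start at the first gate visit and stop on leaving $\mathcal N$. By Azuma's inequality, the expected number of revisions made at the gate is at most $C_3$. The expected time spent at the gate is thus at most $C_3/\sigma$.

On the good event, the state does not return to the gate in this handoff after leaving $\mathcal N$. Indeed, by (8) and (10), leaving takes effort at least some $c>0$ independent of $\gamma$. By (8), (9) and Lemma 9(b), $V_k$ afterwards stays below its value on the gate by at least $gc-O(\gamma)>0$.

By Markov's inequality, the probability that the good event holds and the initial phase fills the window is at most $\varepsilon/4$. The total failure probability is at most $\varepsilon$. As before, $T\le K\max\{1,n/\beta^2\}$ for large $K$. □

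### 5.1 Proof of Lemma 8

Let $T\le K_2/\kappa$ be the length of the window. Here $O(\cdot)$ may depend on $\mathcal F$, $s$ and $B$.

Every revision or turnover event moves $x$ by at most $2/n$. Revisions occur at total rate at most $2n$. Let $f$ belong to $\mathcal F$ or be a coordinate of $x$. The compensated sum of the revision jumps of $f(x(t))$ is then a martingale with variance $O(T/n)$.

After a jump, $f$ is at most the term selected before the jump. Taylor's formula for that term bounds the rate of the compensator by $\nabla f\cdot v+O(1/n)$. For $x$ itself, the rate is exactly $v$.

The compensated Poisson count of Definition 3, divided by $n$, has variance $T/(n^2\Lambda)\le T/n$. By Doob's inequality, for any $u'>0$, all these martingales stay within $u'h/\kappa$ of zero except with probability
$$O\Big(\frac{T\kappa^2}{nu'^2h^2}\Big)=O\Big(\frac{K_2\kappa}{u'^2nb^2}\Big)=O\Big(\frac{K_2}{u'^2K_1}\Big).$$
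The last step uses $\kappa\le nb^2/K_1$. This probability is at most $\varepsilon/2$ for large $K_1$.

On this event, the turnover jumps in $(t',t'']$ have total size at most
$$\frac{4(t''-t')}{n\Lambda}+O\Big(\frac1n+\frac{u'h}\kappa\Big).$$
By (6), the first term is at most $h\delta_1(t''-t')/4$. It is also at most $4K_2/(\kappa n\Lambda)$.

Finally, $h/\kappa\le B$, and $\beta\Lambda\ge1$ by (4). Hence
$$\kappa n\ge\min\{K/B,\ K^2/K_1\},\qquad \kappa n\Lambda\ge K/K_1,\qquad nh/\kappa\ge e^{-B}K.$$
So $T/n$, $T/(n\Lambda)$ and $\kappa/(nh)$ all tend to zero as $K\to\infty$. Taking $u'$ to be a small multiple of $u$, and then $K_1$ and $K$ large, proves the lemma. □

### 5.2 Proof of Lemma 9

(a) Let $G=\min_{k\ge0}V_k$. While $G>-\gamma$, the active index attains $G$, because $\varphi$ is the identity above $-\gamma$. By (8) and (9), the effort spent before the first time $t_1$ with $G\le-\gamma$ is at most $2\gamma/\min\{g,g_0\}$.

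Choose $\eta_1>0$, independent of $\gamma$, such that disjoint bodies are more than $2\eta_1$ apart. The ball of radius $\eta_1$ about $x(t_1)$ meets either one body $S_k$, or two bodies $S_k,S_{k'}$ with $k'$ succeeding $k$. Let $f=V_k$ in the first case and $f=\min\{\varphi(V_k),V_{k'}\}$ in the second. Then $f(x(t_1))\le-\gamma$.

Consider the period from $t_1$ during which the state stays in the ball, $f<-\gamma/2$, and no funnel holds it. In this period the active funnel attains $f$. Also $f>-3\gamma$ and $\nabla f\cdot v\le-g\nu/15$.

By (9), up to and including the end of the period, $f\le-\gamma+u$ and the effort is at most $45\gamma/g$. By (10), the state moves at most $45C_1\gamma/g+u$, which is less than $\eta_1$ for small $\gamma$. So the period ends only when a funnel holds the state or the window ends.

(b) Let $f$ be the minimum of $\varphi(V_k)$ and of the functions $V_{k'}$ of the successors of $k$. Put
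$$\Omega=\{x\in N_k:\ f(x)\le\varphi(-2\gamma)\}.$$
We claim that in $\Omega$ the active index is $k$ or a successor, and that its term attains $f$.

The default is inactive, since $f<-\gamma$. If $x$ lies in the body of a predecessor $k''$, it lies in no successor's body. Then $V_k\le-2\gamma<\varphi(V_{k''})$, so $k$ is active and attains $f$. In all other cases the claim is the definition of the active index.

We have $f(x(t_1))\le\varphi(-3\gamma)$, so $x(t_1)\in\Omega$. Let $t_3$ be the earlier of $t_2$ and the first exit from $\Omega$. Before $t_3$ we have $f>-3\gamma$. Moreover, $\nabla f\cdot v\le-g\nu$ when a successor is active, and $\nabla f\cdot v\le-g\varphi'(V_k)\nu$ when $k$ is active.

By (9), the effort before $t_3$ with a successor active is at most $4\gamma/g$. The total effort is at most $4\gamma/(g\min_\Psi\varphi'(V_k))$. Applying (9) to $f$ and to $V_k$ also gives
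$$f(x(t_3))\le\varphi(-3\gamma)+u<\varphi(-2\gamma),\qquad V_k(x(t_3))\le O(\gamma),$$
where the implied constant is independent of $\gamma$.

Outside $N_k$, the function $V_k$ is bounded below by a positive constant. So for small $\gamma$ we have $x(t_3)\in\Omega$, and hence $t_3=t_2$. □

### 5.3 Proof of Lemma 10

Let $[t_1,t_2]$ be the handoff from the sensor, and use the coordinates (7). By Lemma 9(b) for the predecessor, $x(t_1)$ is within $a$ of the mouth in these coordinates.

Let $t_3$ be the earlier of $t_2$ and the first time at which $\theta\ge3$ or $|w|\ge R$. The successors' bodies lie in $\theta>2.9$. So before $t_3$ the state is in the box, and the sensor is active whenever $\theta\le2.9$.

Take $\gamma$ and $u$ so small that $8C_1\gamma/g+u\le a\ell$. Consider a subinterval of $[t_1,t_3]$ with effort $I$, and write $\Delta$ for increments over it. Lemma 6, Lemma 9(b) and (10) give

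$$c_1I/\ell-a\le\Delta\theta\le C_1I/\ell+a,\qquad |\Delta w|\le C_1I/\ell+a. \tag{11}$$

Jumps in these coordinates are at most $a$.

(a) On $[t_1,t_3]$ we have $\Delta\theta\le3+a$, so $c_1I/\ell\le4$. Hence $|w|\le4C_1/c_1+2a<R$ throughout. The state therefore does not leave through the side of the box, and $\theta(t_3)\ge2.9$.

Let $t(\alpha)$ be the first time after $t_1$ with $\theta\ge\alpha$. At that time $\theta\le\alpha+a$, and afterwards $\theta\ge\alpha-a$ until $t_3$. So the interval $[t(1.5),t(2))$ is spent in the middle layer. By (11), its effort is at least $\ell(0.5-2a)/C_1\ge\ell/(4C_1)$.

(b) Suppose that the answer $-$ is wrong, so $D_{ij}(\xi)>\tau+\delta_1$. The other case is symmetric.

If a subinterval is spent in the first layer with $y<0$, or in the last layer with $y>0$, the argument for (11) gives

$$\Delta y\ge c_1I/\ell-a\ge\max\{-a,\ a(10\Delta\theta-2)\}. \tag{12}$$

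Call these states, together with the whole middle layer, *favorable*. By the placement of the sensor, $D_{ij}(x)\ge\tau+3\delta_1/4$ in the box. So Lemma 6 gives $v_i-v_j\ge h\delta_1/2$ at every favorable state where the sensor is active. By (10), on a favorable subinterval of length $\Delta t$ before $t(2.8)$,

$$\ell\,\Delta y\ge\frac{h\delta_1}4\,\Delta t-\frac{uh}\kappa. \tag{13}$$

We now follow $y$ through the three layers.

*First layer.* We have $y\ge0$ at some time in $[t_1,t(1)]$. Otherwise (12) would give $y(t(1))\ge-a+a(8-10a)>0$. Any later excursion into $y<0$ before $t(1.5)$ starts with one jump and is favorable. So (13) gives
$$\ell y(t(1.5))\ge-2uh/\kappa.$$

*Middle layer.* By part (a), $t(2)-t(1.5)\ge\ell/(4C_1\kappa)$. By (13), for small $u$,
$$\ell y(t(2))\ge\frac h\kappa\Big(\frac{\delta_1\ell}{16C_1}-3u\Big)>\frac{uh}\kappa.$$

*Last layer.* After $t(2)$ the state stays out of the first layer, so it is favorable as long as $y>0$. By (13), $y$ stays positive up to and including $t(2.8)$. Applying (12) between $t(2.2)$ and $t(2.8)$ gives $y(t(2.8))\ge3a$. Applying (12) again gives $y\ge2a$ from then until $t_3$.

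If $\theta(t_3)\ge3$, the state is in $\Pi_+$, where the $+$ wire holds it. So $t_3=t_2$ in every case, and $y(t_2)>0$. The body of the $-$ wire lies in $y\le-a+2\eta<0$. Hence the $+$ wire receives the state. □

## 6. PROOF OF THEOREM 5

We use the standard two-point method. For $\delta\in(0,1]$, consider the constant games $F^1=\delta e_1$ and $F^2=\delta e_2$. They belong to all four classes, and for each goal the loss in $F^k$ is $\delta(1-x_k)$.

Let $\bar x$ be $x(T)$, or the average of $x$ over $[0,T]$, as appropriate. Let $D$ be the total variation distance between its laws in the two games, from a common initial state. Adding the two losses and using $\bar x_2\le1-\bar x_1$ gives

$$2\varepsilon\ge\delta\,(1-\mathbb E_1\bar x_1+\mathbb E_2\bar x_1)\ge\delta(1-D). \tag{14}$$

The choice distributions $p^1,p^2$ differ only in coordinates 1 and 2, each by
$$\mu=\frac{e^{b\delta}-1}{e^{b\delta}+s-1}\le\tanh(b\delta/2)\le\frac{b\delta}2.$$

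**Turnover.** Take $\delta=\min\{1,2/(\beta\Lambda)\}$. In $F^1$, for each $i$, the adversary replaces a player using $i$ by a newcomer using 2 at rate $nr_i(t)\mu$. In $F^2$, it does the same with newcomers using 1. The total rate is at most $\beta\delta/2\le1/\Lambda$, so this can be done by thinning the Poisson stream.

In both games, a unit of count now moves from $i$ to $j$ at rate $nr_i(t)\max\{p^1_j,p^2_j\}$. The trajectories have the same law, so $D=0$ and $\varepsilon\ge\delta/2$. Since $\varepsilon<1/4$, we have $\delta<1$, and therefore $\varepsilon\beta\Lambda\ge1$.

**Time.** Take no turnover and $\delta=\min\{1,\sqrt{n/T}/\beta\}$. The relative entropy of $p^1$ with respect to $p^2$ is $b\delta\mu\le(b\delta)^2/2$. The expected number of revisions by time $T$ is at most $nT$. By the chain rule, the relative entropy of the two histories is at most $nT(b\delta)^2/2\le1/2$.

Pinsker's inequality gives $D\le1/2$, so $\varepsilon\ge\delta/4$ by (14). Again $\delta<1$, and therefore $T\ge n/(16\varepsilon^2\beta^2)$.

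Finally, start the game $F=e_1$ at $x_1=0$. Then $\mathbb E x_1(t)\le t$, so $\varepsilon\ge1-T$ and $T\ge1/2$. □

## 7. CONCLUSION

With three or more strategies, payoff-independent revision rates can lead logit players to any outcome determined by payoff differences. This includes the social optimum of a congestion game with an outside option or parallel links. The convergence time and the tolerable turnover are optimal in their dependence on $n$ and $\beta$. For $1\ll\beta\ll n$, the uncertainty principle takes the form $\varepsilon\beta\Lambda=\Theta(1)$.

Our rule uses a number of regions exponential in the number of tests. It remains open whether a simple rule achieves the social optimum, whether $K$ can be polynomial in $1/\varepsilon$ for that goal, and whether the guarantee under turnover can hold at every fixed time.
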